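# Dimension Thresholds and Optimal Embeddings for the Kendall Tau Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall tau distance on permutations of $n$ items has doubling dimension of order $n$, and Spearman's footrule represents it in $n-1$ coordinates with distortion $2$. We ask whether any representation of comparable size is substantially more accurate, and show that none is. Every embedding with a fixed distortion below $2$, into any normed space, requires dimension of order $n^2$. More generally, we determine the order of the optimal dimension for every Kendall tau ball and every fixed distortion greater than $1$. For a ball of radius $r\ge n$, it drops from order $r$ to order $n$ exactly at distortion $2$. The same method characterizes the footrule: up to lower-order terms, half of it is the largest invariant metric below the Kendall tau distance that can be realized in dimension $o(n^2)$.

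## 1. Introduction

Rankings are produced by search engines, voting rules and estimators based on pairwise comparisons. The standard way to compare two rankings of $n$ items is to count the pairs on which they disagree. This count, the Kendall tau distance, is a sum of $\binom n2$ terms. It is often replaced by Spearman's footrule, the $\ell_1$ distance between the two vectors of ranks, which has only $n$ terms. By an inequality of Diaconis and Graham (1977), the replacement costs a factor of $2$. It is used in rank aggregation (Dwork et al., 2001), permutation codes (Barg and Mazumdar, 2010) and lossy compression (Wang et al., 2015).

There is also a statistical reason to think of permutations as $n$-dimensional. Mao, Weed and Rigollet (2018) showed that Kendall tau balls have the metric entropy of balls in a space of dimension $\Theta(n)$. They used this fact to remove a logarithmic factor from the minimax rate of noisy sorting, a model whose Kullback–Leibler divergence is proportional to the Kendall tau distance.

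Such entropy bounds describe a metric only up to constant factors, which leaves a basic question. Is the factor $2$ a defect of the footrule, or is it the price of using few coordinates? One might hope that a better map and a better norm would give distortion $1.01$ in dimension $O(n)$, or at least $1.99$ in dimension $n^{3/2}$.

**Our contributions.** We prove that the constant $2$ is optimal among all embeddings into all normed spaces of dimension $o(n^2)$. No linearity, symmetry or computability is assumed. Thus the best distortion stays at $2-o(1)$ throughout the range $n-1\le d=o(n^2)$. It falls below $2$ once $d$ is a positive fraction of $\binom n2$, and it tends to $1$ only when that fraction tends to $1$.

We then find the optimal dimension of every ball, up to a factor depending only on the distortion. Finally, we show that every low-dimensional $1$-Lipschitz map is dominated on average by half the footrule. The threshold at $2$ in all these results comes from a single inequality for vector-valued functions on the symmetric group.

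**Related work.** The constants in the Diaconis–Graham inequality are known to be sharp, but this concerns one map and one norm. For arbitrary embeddings with a fixed distortion greater than $1$, we know of no earlier lower bound beyond the order $n$ given by metric entropy. Other metrics on permutations have been embedded into $\ell_1$ by Charikar and Krauthgamer (2006) and Kravaris (2025). There the main issue is distortion, whereas the Kendall tau distance is already isometric to a subset of $\ell_1$.

Naor (2018) surveys lower bounds for metric dimension reduction. Those of Brinkman and Charikar (2005) and Andoni et al. (2011) concern specially built sets and the target space $\ell_1^d$. For arbitrary norms, the closest precedent is due to Arias-de-Reyna and Rodríguez-Piazza (1992), who showed that some $N$-point metrics need dimension of order $N$ at any fixed distortion below $2$; see also Matoušek (1996). These are existence results, and they give no bound for a prescribed metric.

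We borrow three ideas. Differentiating along a biased random interpolation, and writing the derivative with centered variables, comes from Ivanisvili, van Handel and Volberg (2020). The orthogonality of centered functions of pairs is due to Hoeffding (1948). Our upper bounds use the sparse random matrices of Berinde et al. (2008), with a union bound over structured supports as in Indyk and Razenshteyn (2013). The new step is a comparison argument that pairs items moving up with items moving down, at a cost controlled by the dimension.

**Organization.** Section 2 defines the problem and Section 3 states the results. Section 4 establishes the main inequality, and Section 5 contains the remaining proofs. Section 6 lists open questions.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathfrak S_n$ for the group of permutations of $[n]$, with $n\ge2$. Minimum and maximum are denoted by $\wedge$ and $\vee$. The relations $\lesssim$ and $\asymp$ hide universal constants, and $\asymp_\alpha$ hides constants depending only on $\alpha$. Normed spaces are real and logarithms are natural.

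## 2. Problem formulation

A permutation $\pi$ gives item $a\in[n]$ the rank $\pi(a)$. Its inversion vector $\iota(\pi)\in\{0,1\}^{\binom n2}$ has entries $\mathbf 1(\pi(a)>\pi(b))$ for $a<b$.

### 2.1 Distances

The Kendall tau distance and the footrule are
$$
d_{\mathsf{KT}}(\pi,\sigma)=\|\iota(\pi)-\iota(\sigma)\|_1,\qquad \|\pi-\sigma\|_1=\sum_{a=1}^n|\pi(a)-\sigma(a)|.
$$
The first is the shortest-path metric generated by swaps of adjacently ranked items. Both are *invariant*, meaning unchanged when the items are relabeled. Diaconis and Graham (1977) proved that
$$
d_{\mathsf{KT}}(\pi,\sigma)\le\|\pi-\sigma\|_1\le 2\,d_{\mathsf{KT}}(\pi,\sigma).\tag{2.1}
$$
Let $\mathcal B(\pi,r)$ be the closed Kendall tau ball with center $\pi$ and integer radius $r$. Counting inversion tables gives (see Mao et al., 2018, Section 5)
$$
|\mathcal B(\pi,r)|\le\binom{n+r}{n}.\tag{2.2}
$$

### 2.2 Measures of dimension

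A map $f$ from $S\subseteq\mathfrak S_n$ to a normed space $X$ has *distortion at most $\alpha$* if, after rescaling,
$$
\alpha^{-1}d_{\mathsf{KT}}(\pi,\sigma)\le\|f(\pi)-f(\sigma)\|\le d_{\mathsf{KT}}(\pi,\sigma)\qquad\text{for all }\pi,\sigma\in S.\tag{2.3}
$$
We always use this scaling, and call $f$ *$1$-Lipschitz* if the second inequality holds. Define $\dim_\alpha(S)$ as the least dimension of a normed space admitting a map that satisfies (2.3). The norm may be tailored to $S$.

The two classical representations, $\pi\mapsto\iota(\pi)$ and $\pi\mapsto\pi/2$, show that
$$
\dim_1(\mathfrak S_n)\le\binom n2,\qquad \dim_2(\mathfrak S_n)\le n-1,\tag{2.4}
$$
where we used that rank vectors lie in an affine hyperplane.

## 3. Main results

We treat the whole group first, then its balls, and then the special role of the footrule.

### 3.1 The threshold at distortion two

**Theorem 1.** *Fix $\alpha\ge1$ and let $n\to\infty$. If $\alpha\ge2$, then $\dim_\alpha(\mathfrak S_n)=(1+o(1))\,n$. If $\alpha<2$, then*
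$$
\Big(\frac{2-\alpha}{60}\Big)^3\vee\Big(1-44(\alpha-1)^{1/3}\Big)\;\le\;\frac{\dim_\alpha(\mathfrak S_n)}{\binom n2}\;\le\;\frac2\alpha-1+o(1).
$$
*The lower bound in the display holds for every $n\ge2$.*

Both representations in (2.4) are therefore asymptotically optimal. The rank vector has the least possible dimension among embeddings of bounded distortion, and the least possible distortion among embeddings of subquadratic dimension. The inversion vector cannot be shortened by a constant fraction if the distortion is to be $1+o(1)$.

The obstruction is not a shortage of information. Since $\sqrt{d_{\mathsf{KT}}}$ is a Euclidean metric on $n!$ points, the lemma of Johnson and Lindenstrauss (1984) embeds it with distortion $1+\varepsilon$ in dimension $O(\varepsilon^{-2}n\log n)$. So accurate distances can be computed from nearly linearly many coordinates, but not by taking a norm of their difference.

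### 3.2 The dimension of balls

**Theorem 2.** *For every $\alpha>1$, $\pi\in\mathfrak S_n$ and integer $1\le r\le\binom n2$,*
$$
\dim_\alpha\big(\mathcal B(\pi,r)\big)\asymp_\alpha
\begin{cases}
r\log(en/r)&\text{if } r\le n,\\
r&\text{if } r> n\text{ and }\alpha<2,\\
n&\text{if } r> n\text{ and }\alpha\ge2.
\end{cases}
$$
*The upper bounds are attained by embeddings into $\ell_1^d$.*

For $\alpha\ge 2$ and $r>n$, this agrees with the dimension suggested by metric entropy. Below distortion $2$, the dimension keeps growing with the radius.

Consider noisy sorting in which each pair is observed with probability $p$ and the stronger item wins with probability $\frac12+\lambda\le\frac34$. Mao et al. (2018) show that the Kullback–Leibler divergence is a multiple of $d_{\mathsf{KT}}$, and that the minimax risk has order $r^*=\frac{n}{p\lambda^2}\wedge\binom n2$. On a ball of radius $r^*$, a norm on $n$ parameters reproduces this divergence within a factor of $2$. For any fixed factor in $(1,2)$, the number of parameters needed has the order of the minimax risk itself.

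### 3.3 Maximality of the footrule

**Theorem 3.** *Let $d\ge n$, and let $f$ be a $1$-Lipschitz map from $\mathfrak S_n$ to a normed space of dimension at most $d$. If $\pi$ is uniform on $\mathfrak S_n$, then for every $\tau\in\mathfrak S_n$,*
$$
\mathbb E\|f(\tau\circ\pi)-f(\pi)\|\le\frac12\|\tau-\mathsf{id}\|_1+Cn^{3/2}d^{1/4},
$$
*where $C$ is a universal constant.*

Suppose that an invariant metric $\varrho\le d_{\mathsf{KT}}$ is isometric to a subset of a normed space of dimension $o(n^2)$. For this isometry, the quantity inside the expectation does not depend on $\pi$. Hence
$$
\varrho(\pi,\sigma)\le\tfrac12\|\pi-\sigma\|_1+o(n^2)\qquad\text{uniformly in }\pi,\sigma.
$$
Half the footrule is itself such a metric, so it is the largest one up to $o(n^2)$.

## 4. Lipschitz maps on the symmetric group

To cover balls as well as the whole group, we work with blocks. Partition $[n]$ into intervals, and let $G$ be the group of permutations that map each interval to itself. Let $\mathcal E$ be the set of ordered pairs of distinct items in the same block, and assume that $R=|\mathcal E|/2\ge1$. A single block gives $G=\mathfrak S_n$ and $R=\binom n2$. For $x\in\mathbb R^n$ with distinct coordinates, let $\pi_x\in G$ rank the items of each block in increasing order of $x$.

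Let $\mu$ be a distribution on $[0,1]^2$ with uniform marginals. We view $s=(s^0,s^1)\sim\mu$ as the initial and final positions of an item. Its signed crossing of the level $u$ is
$$
j(s,u)=\mathbf 1(s^1>u)-\mathbf 1(s^0>u).
$$
A *weight* is a measurable function $q(s,u)\ge0$ with $\mathbb E\,q(s,u)=1$ for every $u\in(0,1)$. For independent $s,s'\sim\mu$, put
$$
A=\int_0^1\mathbb E\big|j(s,u)q(s',u)-j(s',u)q(s,u)\big|\,\mathrm du,\qquad B^2=\mathbb E\Big(\int_0^1q(s,u)\,\mathrm du\Big)^2.
$$

**Proposition 4.** *Let $f:G\to X$ be $1$-Lipschitz, with $\dim X\le d$. Draw $s_1,\dots,s_n$ independently from $\mu$, and write $\mathbf s^i=(s_1^i,\dots,s_n^i)$. For every weight $q$ and every $\eta\in(0,1]$,*
$$
\mathbb E\|f(\pi_{\mathbf s^1})-f(\pi_{\mathbf s^0})\|\le(A+4\eta)R+\tfrac92(1+B)\sqrt{dR/\eta}.
$$

The point is that $q$ is arbitrary. Informally, an item crossing the level $u$ must be swapped with the item sitting there. In low dimension, we may charge this swap to another partner, chosen according to $q$. If the partner is itself crossing in the opposite direction, one swap serves two items and the cost is halved.

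To make this precise, let $m(u)=\mathbb E|j(s,u)|$. The marginals of $\mu$ agree, so $j(s,u)$ takes each of the values $\pm1$ with probability $m(u)/2$. At a level with $m(u)>0$, choose $q(s,u)=|j(s,u)|/m(u)$. The absolute value in the definition of $A$ then equals $2/m(u)$ if the two items cross in opposite directions, and $0$ otherwise. The first case has probability $m(u)^2/2$, so
$$
\mathbb E\big|j(s,u)q(s',u)-j(s',u)q(s,u)\big|=m(u).\tag{4.1}
$$
Note also that $\int_0^1m(u)\,\mathrm du=\mathbb E|s^1-s^0|$.

For $\pi\in G$, let $\bar\pi\in G$ reverse its order within each block, so that $d_{\mathsf{KT}}(\pi,\bar\pi)=R$.

**Corollary 5.** *If $f:G\to X$ is $1$-Lipschitz, $\dim X\le d$ and $\pi$ is uniform on $G$, then*
$$
\mathbb E\|f(\pi)-f(\bar\pi)\|\le\Big(\frac12+15\,(d/R)^{1/3}\Big)R.
$$
*Consequently, $\dim_\alpha(G)\ge\big(\frac{2-\alpha}{60}\big)^3R$ for $1\le\alpha<2$.*

**Proof.** We may assume that $1\le d\le R$. Take $s=(U,1-U)$ with $U$ uniform, and $q=|j|/m$. Then $m(u)=2(u\wedge(1-u))$, and (4.1) gives $A=1/2$. With $V=U\wedge(1-U)$,
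$$
\int_0^1q(s,u)\,\mathrm du=\int_V^{1-V}\frac{\mathrm du}{m(u)}=\log\frac1{2V}.
$$
This variable is standard exponential, so $B=\sqrt2$. Proposition 4 with $\eta=(d/R)^{1/3}$ gives the first claim. Under (2.3) the expectation is at least $R/\alpha$, and $\frac1\alpha-\frac12\ge\frac{2-\alpha}4$ gives the second. ∎

The proof of Proposition 4 starts from a formula for the derivative of an average. Given $f:G\to X$, a pair $(a,b)\in\mathcal E$ and a vector $x$, replace both $x_a$ and $x_b$ by $u$. The tie can be broken in two ways. Define the *jump*
$$
J_{ab}(u,x)=f(a\text{ just above }b)-f(a\text{ just below }b),
$$
and set it to zero if there is any other tie. The jump does not depend on $x_a$ or $x_b$, and $J_{ba}=-J_{ab}$. If $f$ is $1$-Lipschitz, then $\|J_{ab}\|\le1$.

**Lemma 6.** *Let $x_1,\dots,x_n$ be independent with laws $\rho_{a,t}=(1-t)\rho_{a,0}+t\rho_{a,1}$ on $[0,1]$, where laws belonging to different items have no common atom. Put $j_a(u)=(\rho_{a,1}-\rho_{a,0})((u,1])$. For every $f:G\to X$,*
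$$
\frac{\mathrm d}{\mathrm dt}\,\mathbb E f(\pi_x)=\sum_{(a,b)\in\mathcal E}\int j_a(u)\,\mathbb E[J_{ab}(u,x)]\,\rho_{b,t}(\mathrm du).
$$

**Proof.** By the product rule, the derivative is a sum over $a$. In the $a$-th term, $x_a$ is integrated against $\rho_{a,1}-\rho_{a,0}$ and the other coordinates against their laws. Ties have measure zero. Moving item $a$ upward from the bottom of its block shows that
$$
f(\pi_x)=\text{(a term not depending on $x_a$)}+\sum_{b:(a,b)\in\mathcal E}\mathbf 1(x_a>x_b)\,J_{ab}(x_b,x).
$$
Integration in $x_a$ removes the first term and turns each indicator into $j_a(x_b)$. Integrating the remaining coordinates gives the formula. ∎

**Proof of Proposition 4.** We may assume that $B<\infty$. There are four steps.

*Interpolation.* Write $\mathbf s=(s_1,\dots,s_n)$. For $t\in[0,1]$, draw independent labels $\xi_a\in\{0,1,*\}$, independent of $\mathbf s$, with respective probabilities $(1-\eta)(1-t)$, $(1-\eta)t$ and $\eta$. Set $x_a=s_a^{\xi_a}$ if $\xi_a\ne*$. If $\xi_a=*$, let $x_a$ be a fresh uniform variable. Given $\mathbf s$, the $x_a$ are independent with laws
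$$
\rho_t(s_a,\cdot)=(1-\eta)\big[(1-t)\delta_{s_a^0}+t\,\delta_{s_a^1}\big]+\eta\,\mathrm{Leb}.
$$
Let $F_t=\mathbb E[f(\pi_x)\mid\mathbf s]$. At $t\in\{0,1\}$, the permutations $\pi_x$ and $\pi_{\mathbf s^t}$ can disagree on a pair only if one of its items has label $*$. Therefore
$$
\|F_0-f(\pi_{\mathbf s^0})\|+\|F_1-f(\pi_{\mathbf s^1})\|\le4\eta R.\tag{4.2}
$$
Fix $t\in(0,1)$ and put $K_{ab}(u)=\mathbb E[J_{ab}(u,x)\mid\mathbf s]$. For almost every $\mathbf s$, Lemma 6 applies and gives
$$
F_t'=(1-\eta)\sum_{(a,b)\in\mathcal E}\int j(s_a,u)K_{ab}(u)\,\rho_t(s_b,\mathrm du).
$$

*Changing partners.* Define the signed measure
$$
\nu_s(\mathrm du)=\rho_t(s,\mathrm du)-q(s,u)\,\mathrm du.
$$
Both terms average to Lebesgue measure, so $\mathbb E\,\nu_s=0$. Write $F_t'=M_t+Z_t$, where
$$
\begin{aligned}
M_t&=(1-\eta)\sum_{(a,b)\in\mathcal E}\int j(s_a,u)q(s_b,u)K_{ab}(u)\,\mathrm du,\\
Z_t&=(1-\eta)\sum_{(a,b)\in\mathcal E}\int j(s_a,u)K_{ab}(u)\,\nu_{s_b}(\mathrm du).
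\end{aligned}
$$
In $M_t$, combine the terms $(a,b)$ and $(b,a)$. Since $K_{ba}=-K_{ab}$ and $\|K_{ab}\|\le1$, we obtain
$$
\mathbb E\|M_t\|\le AR.\tag{4.3}
$$

*An orthogonal representation of the remainder.* The terms of $Z_t$ need not be orthogonal, because $K_{ab}$ depends on all the other items. We express $Z_t$ as the conditional expectation of a sum whose terms are. Define
$$
\zeta_a=\frac{\mathbf 1(\xi_a=1)}t-\frac{\mathbf 1(\xi_a=0)}{1-t},\qquad \chi_b=\frac{\mathbf 1(\xi_b=*)}\eta,
$$
$$
Y_{ab}=\zeta_a\,\chi_b\int\mathbf 1(x_a>u)\,J_{ab}(u,x)\,\nu_{s_b}(\mathrm du).
$$
Given $\mathbf s$, the three factors $\zeta_a\mathbf 1(x_a>u)$, $\chi_b$ and $J_{ab}(u,x)$ involve disjoint sets of items and are independent. Their conditional means are $(1-\eta)j(s_a,u)$, $1$ and $K_{ab}(u)$. Hence
$$
Z_t=\mathbb E\Big[\sum_{(a,b)\in\mathcal E}Y_{ab}\;\Big|\;\mathbf s\Big].\tag{4.4}
$$

We now condition on $x$ instead of $\mathbf s$. Let $\omega_a$ record the label $\xi_a$ and, only when $\xi_a=*$, the value of $s_a$. Whatever the value of $\omega_a$, the variable $x_a$ is uniform. Thus $\omega_1,\dots,\omega_n$ are independent of each other and of $x$.

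For fixed $x$, the vector $Y_{ab}$ is a function of $(\omega_a,\omega_b)$. Its average over $\omega_a$ vanishes because $\mathbb E\zeta_a=0$. Its average over $\omega_b$ vanishes because $\mathbb E\nu_{s_b}=0$. So for any inner product on $X$,
$$
\mathbb E\langle Y_{ab},Y_{a'b'}\rangle=0\qquad\text{whenever }\{a,b\}\ne\{a',b'\}.
$$
The same holds for $(a',b')=(b,a)$, since $\zeta_a\chi_a=0$.

*The role of the dimension.* By the theorem of John (1948), $X$ has a Euclidean norm with $|v|\le\|v\|\le\sqrt d\,|v|$ for all $v$. In this norm,
$$
|Y_{ab}|\le|\zeta_a|\,\chi_b\Big(1+\int_0^1q(s_b,u)\,\mathrm du\Big).
$$
The factors on the right are independent, with second moments at most $\frac1{t(1-t)}$, $\frac1\eta$ and $(1+B)^2$. By (4.4), Jensen's inequality and orthogonality,
$$
\mathbb E\|Z_t\|\le\sqrt d\,\Big(\sum_{(a,b)\in\mathcal E}\mathbb E|Y_{ab}|^2\Big)^{1/2}\le(1+B)\sqrt{\frac{2dR}{\eta\,t(1-t)}}.\tag{4.5}
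$$
Integrate (4.3) and (4.5) over $t$ and add (4.2). The result follows because $\sqrt2\int_0^1(t(1-t))^{-1/2}\,\mathrm dt<9/2$. ∎

## 5. Proofs of the main results

We first record two standard tools in the forms we need. One is the volume bound, and the other is the hashing construction credited in Section 1.

**Lemma 7.** *If $S$ contains $N$ points whose pairwise distances lie in $[r_1,r_2]$, with $r_1>0$, then*
$$
\dim_\alpha(S)\ge\frac{\log N}{\log(1+2\alpha r_2/r_1)}.
$$

**Proof.** Under (2.3), the open balls of radius $r_1/(2\alpha)$ around the images are disjoint. They lie in one ball of radius $r_2+r_1/(2\alpha)$. Compare volumes. ∎

**Lemma 8.** *Let $1\le k_0\le K$, and let $\mathcal V\subseteq\{0,\pm1\}^L$ consist of vectors with at most $k_0$ nonzero entries. Suppose that for each $k\in[k_0]$, at most $(eK/k)^{6k}$ sets of size $k$ occur as supports. For every $\varepsilon\in(0,1)$, there is a linear map $T:\ell_1^L\to\ell_1^D$ of norm at most $1$ such that*
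$$
D\lesssim\varepsilon^{-2}k_0\log(eK/k_0),\qquad \|Tv\|_1\ge(1-\varepsilon)\|v\|_1\quad\text{for all }v\in\mathcal V.
$$

**Proof.** Put $\Lambda=\log(eK/k_0)$, $\Delta=\lceil14\Lambda/\varepsilon\rceil$ and $D=\lceil2e^2k_0\Delta/\varepsilon\rceil$. Independently for each column of $T$, take the average of $\Delta$ independent uniformly chosen basis vectors of $\mathbb R^D$. Then $\|T\|\le1$.

Fix a support of size $k$ and reveal its $k\Delta$ basis vectors one at a time. Let $W$ count those that repeat an earlier one. Every $v\in\mathcal V$ with this support satisfies $\|Tv\|_1\ge k-2W/\Delta$. Each step is a repeat with conditional probability at most $k\Delta/D$. With $w=\lceil\varepsilon k\Delta/2\rceil\ge7k\Lambda$, this gives
$$
\mathbb P(W\ge w)\le\binom{k\Delta}{w}\Big(\frac{k\Delta}D\Big)^w\le\Big(\frac{2ek\Delta}{\varepsilon D}\Big)^w\le\Big(\frac k{ek_0}\Big)^{7k\Lambda}\le\Big(\frac k{eK}\Big)^{7k}.
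$$
The last step uses $(k/(ek_0))^{\Lambda-1}\le e^{1-\Lambda}=k_0/K$. Summing over supports, the probability of failure is at most $\sum_{k\le k_0}(k/(eK))^k\le\sum_{k\ge1}e^{-k}<1$. ∎

### 5.1 Proof of Theorem 1

Throughout this subsection there is one block, and $R=\binom n2$.

**The case $\alpha\ge2$.** The upper bound is (2.4). By (2.2), a maximal set with pairwise distances greater than $n$ has at least $n!/\binom{2n}n\ge(n/(4e))^n$ points. Lemma 7 yields
$$
\dim_\alpha(\mathfrak S_n)\ge\frac{n\log(n/(4e))}{\log(\alpha n)}=(1-o(1))\,n.
$$

**Lower bounds for $\alpha<2$.** The first bound is Corollary 5. For the second, let $f$ satisfy (2.3) with $\dim X=d$, and fix $\gamma\in(0,1]$ with $\gamma^3\ge\alpha-1$. It suffices to prove that $d\ge(1-44\gamma)R$. We show that the comparison signs of a random permutation are close to a $d$-dimensional subspace, and then use their covariance to bound $d$.

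Let $z_1,\dots,z_n$ be independent and uniform on $[0,1]$. Choose a linear functional $\phi_z$ of norm $1$, depending only on $\pi_z$, with $\phi_z(f(\pi_z)-f(\bar\pi_z))\ge R/\alpha$. Define
$$
g_z(\pi)=d_{\mathsf{KT}}(\pi,\bar\pi_z)-\phi_z\big(f(\pi)-f(\bar\pi_z)\big).
$$
Since $f$ is $1$-Lipschitz and $d_{\mathsf{KT}}(\pi,\pi_z)+d_{\mathsf{KT}}(\pi,\bar\pi_z)=R$, every $\pi$ satisfies
$$
0\le g_z(\pi)\le R-R/\alpha\le\gamma^3R.\tag{5.1}
$$
The jumps of $g_z$ are $\operatorname{sign}(z_a-z_b)-\phi_z(J_{ab})$, where $J_{ab}$ are the jumps of $f$.

Given $z$, draw the $x_a$ independently with densities
$$
\rho_{a,t}(u)=1+t(2z_a-1)(2u-1),
$$
and let $\Phi(t)=\mathbb E\,g_z(\pi_x)$. In the notation of Lemma 6, $j_a(u)=(2z_a-1)u(1-u)$, and
$$
j_a(u)\rho_{b,t}(u)-j_b(u)\rho_{a,t}(u)=2(z_a-z_b)\,u(1-u).
$$
Put
$$
\bar J_{ab}(x)=\int_0^16u(1-u)J_{ab}(u,x)\,\mathrm du,\qquad y_{ab}=\operatorname{sign}(z_a-z_b)-\phi_z(\bar J_{ab}(x)).
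$$
As $\|\bar J_{ab}\|\le1$, we have $|y_{ab}|\le2$ and $(z_a-z_b)y_{ab}\ge0$. Applying Lemma 6 to $g_z$ conditionally on $z$ therefore gives
$$
\Phi'(t)=\frac13\sum_{a<b}\mathbb E\big[|z_a-z_b|\,|y_{ab}|\big].
$$
By (5.1), some $t\in(0,\gamma)$ has $\Phi'(t)\le\gamma^2R$. Fix this $t$. From
$$
y_{ab}^2\le4\cdot\mathbf 1(|z_a-z_b|\le\gamma)+2\gamma^{-1}|z_a-z_b|\,|y_{ab}|
$$
we obtain
$$
\sum_{a<b}\mathbb E\,y_{ab}^2\le8\gamma R+6\gamma R=14\gamma R.\tag{5.2}
$$

We next bound the same sum from below. Since $\rho_{a,t}=(1-t)+t\rho_{a,1}$, we can generate $x_a$ independently of $z_a$ with probability $1-t$, and from $\rho_{a,1}$ otherwise. Let $S$ be the set of items of the first kind, and condition on $(S,x)$. The variables $(z_a)_{a\in S}$ remain independent and uniform. The vector $(\phi_z(\bar J_{ab}(x)))$, indexed by the pairs $a<b$ in $S$, lies in the fixed subspace
$$
\mathcal W=\big\{(\phi(\bar J_{ab}(x)))_{a<b\text{ in }S}:\phi\in X^*\big\},\qquad\dim\mathcal W\le d.
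$$
Write $\operatorname{sign}(z_a-z_b)=2(z_a-z_b)+\kappa_{ab}$. The variable $\kappa_{ab}$ is centered given either $z_a$ or $z_b$, and has variance $1-2/3=1/3$. So the $\kappa_{ab}$ are orthogonal to each other and to all the linear terms. The covariance matrix of the signs thus dominates one third of the identity.

It follows that the expected squared Euclidean distance from the vector of signs to $\mathcal W$ is at least $\frac13\big(\binom{|S|}2-d\big)$. Averaging over $(S,x)$ gives
$$
\sum_{a<b}\mathbb E\,y_{ab}^2\ge\frac{(1-t)^2R-d}3\ge\frac{(1-2\gamma)R-d}3.
$$
Together with (5.2), this proves $d\ge(1-44\gamma)R$.

**Upper bound for $\alpha<2$.** The case $\alpha=1$ is (2.4). Otherwise, take $\varepsilon>0$ so small that $p=\frac2\alpha-1+2\varepsilon\le1$. Let $H$ contain each pair of items independently with probability $p$. Define a map $f_1$ into $\ell_1^{|H|+n}$ with coordinates
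$$
\iota_{ab}(\pi)\quad\text{for }\{a,b\}\in H,\qquad \tfrac12\big|\{b:\{a,b\}\notin H,\ \pi(b)<\pi(a)\}\big|\quad\text{for }a\in[n].
$$
An adjacent swap changes either one coordinate by $1$ or two coordinates by $1/2$. Hence $f_1$ is $1$-Lipschitz.

Fix $\pi,\sigma$ at distance $k$, and let $Q=\|f_1(\pi)-f_1(\sigma)\|_1$. By Jensen's inequality and (2.1),
$$
\mathbb EQ\ge pk+\frac{1-p}2\|\pi-\sigma\|_1\ge\frac{1+p}2\,k=\Big(\frac1\alpha+\varepsilon\Big)k.
$$
The variable $Q$ depends only on which of the $k$ discordant pairs lie in $H$, and each of them affects it by at most $2$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb P(Q<k/\alpha)\le e^{-\varepsilon^2k/2}$.

For $k\ge k_0=\lceil6\varepsilon^{-2}n\log n\rceil$, this probability is at most $n^{-3n}$. There are at most $n^{2n}$ pairs $(\pi,\sigma)$. So for large $n$, some $H$ with $|H|\le(p+\varepsilon)R$ makes $f_1$ satisfy (2.3) at all distances at least $k_0$.

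For smaller distances, apply Lemma 8 to the differences of inversion vectors, with $K=R$ and accuracy $1-1/\alpha$. This gives a $1$-Lipschitz map $f_2=T\circ\iota$ that satisfies (2.3) at all distances at most $k_0$, in dimension $O_{\alpha,\varepsilon}(n\log^2n)$.

The map $(f_1,f_2)$, with the maximum of the two norms, has distortion at most $\alpha$. Its dimension is at most $(\frac2\alpha-1+3\varepsilon+o(1))R$, and $\varepsilon$ was arbitrary. ∎

### 5.2 Proof of Theorem 2

By invariance, we may center the ball at $\mathsf{id}$.

**Upper bounds.** The bound $n$ for $\alpha\ge2$ is (2.4). For the other cases, let
$$
\mathcal V=\{\iota(\pi)-\iota(\sigma):\pi,\sigma\in\mathcal B(\mathsf{id},r)\},\qquad k_0=2r,\qquad K=2(r\vee n).
$$
A support of size $k$ consists of pairs within some set of $\ell=(2k)\wedge n$ items. It is determined by this set and by the orders that $\pi$ and $\sigma$ induce on it. Each induced order has at most $r$ inversions. By (2.2), the number of such supports is at most
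$$
\binom n\ell\binom{\ell+r}\ell^2\le\binom K\ell^3\le\Big(\frac{2eK}\ell\Big)^{3\ell}\le\Big(\frac{eK}k\Big)^{6k}.
$$
Here we used $\ell\le2k\le2K$ and the monotonicity of $\ell\mapsto(2eK/\ell)^\ell$ on $(0,2K]$. Lemma 8 with $\varepsilon=1-1/\alpha$ now gives an embedding $T\circ\iota$ in dimension
$$
D\lesssim(1-1/\alpha)^{-2}\,r\log\frac{e(r\vee n)}r.
$$

**Lower bounds by volume.** We may assume that $n\ge8$, and we use the packing of Mao et al. (2018, Section 5). Swapping any subset of the pairs $\{2i-1,2i\}$ embeds the Hamming cube of dimension $L=\lfloor n/2\rfloor$ isometrically in $\mathfrak S_n$.

Put $k=r\wedge\lfloor n/8\rfloor$, so that $4k\le L$. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides at least $(L/k)^{k/5}$ vectors of weight $k$ with pairwise distances at least $k/2$. Their images lie in the ball and are within distance $2k$ of each other. By Lemma 7,
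$$
\dim_\alpha\big(\mathcal B(\mathsf{id},r)\big)\ge\frac{k\log(L/k)}{5\log(1+8\alpha)}.
$$
This proves the lower bounds in the first and third cases.

**The case $r>n$ and $\alpha<2$.** Let $\ell=\lfloor2r/n\rfloor+1\le n$. Form $\lfloor n/\ell\rfloor$ blocks of size $\ell$, and make the remaining items singletons. Since $n/2\le\ell\lfloor n/\ell\rfloor\le n$ and $r/n\le\ell-1\le2r/n$, we have
$$
\frac r4\le R=\Big\lfloor\frac n\ell\Big\rfloor\binom\ell2\le r.
$$
Thus $G\subseteq\mathcal B(\mathsf{id},r)$, and Corollary 5 gives $\dim_\alpha(\mathcal B(\mathsf{id},r))\ge\big(\frac{2-\alpha}{60}\big)^3\frac r4$. ∎

### 5.3 Proof of Theorem 3

The claim is trivial for $d\ge n^2$, so assume that $n\le d<n^2$. We use one block and set $\eta=(d/n^2)^{1/4}$.

**Independent positions.** Draw independent variables $I_a$ uniform on $[n]$ and $U_a$ uniform on $[0,1]$. Set
$$
s_a=\Big(\frac{I_a-U_a}n,\ \frac{\tau(I_a)-U_a}n\Big).
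$$
Both marginals are uniform, and $\int_0^1m(u)\,\mathrm du=\|\tau-\mathsf{id}\|_1/n^2$.

Take $q=|j|/m$ at levels with $m(u)>\eta$, and $q=1$ at the others. In the first case the integrand defining $A$ equals $m(u)$, by (4.1). In the second it is at most $2m(u)\le m(u)+\eta$. Moreover, $B^2\le\int_0^1\mathbb E\,q(s,u)^2\,\mathrm du\le1/\eta$. Since $R\le n^2/2$, Proposition 4 yields
$$
\mathbb E\|f(\pi_{\mathbf s^1})-f(\pi_{\mathbf s^0})\|-\frac12\|\tau-\mathsf{id}\|_1\lesssim\eta n^2+\frac{n\sqrt d}\eta=2n^{3/2}d^{1/4}.\tag{5.3}
$$

**Coupling with a uniform permutation.** Put $k=\lceil n^{1/4}\rceil$. Divide $[n]$ into at most $k^2$ classes according to the value of $(\lceil ki/n\rceil,\lceil k\tau(i)/n\rceil)$. Within a class, both $i$ and $\tau(i)$ vary by at most $n/k$. Let $n_c$ be the size of class $c$, and $N_c$ the number of items $a$ with $I_a$ in that class.

Choose $\pi$ uniformly among the permutations that maximize the number of items for which $\pi(a)$ and $I_a$ share a class. The $I_a$ are exchangeable and this rule commutes with relabeling, so $\pi$ is uniform on $\mathfrak S_n$. The expected number of mismatched items is
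$$
\frac12\sum_c\mathbb E|N_c-n_c|\le\frac12\sum_c\sqrt{n_c}\le\frac{k\sqrt n}2.
$$
Hence $\mathbb E\|n\mathbf s^0-\pi\|_1$ and $\mathbb E\|n\mathbf s^1-\tau\circ\pi\|_1$ are both at most $n(1+n/k)+kn^{3/2}/2\lesssim n^{7/4}$.

For any $y\in\mathbb R^n$ with distinct coordinates, the sorted assignment $\pi_y$ minimizes $\|y-\sigma\|_1$ over permutations $\sigma$. With (2.1), this implies
$$
d_{\mathsf{KT}}(\pi_y,\sigma)\le\|\pi_y-\sigma\|_1\le2\|y-\sigma\|_1.
$$
As $f$ is $1$-Lipschitz, replacing $(\pi_{\mathbf s^0},\pi_{\mathbf s^1})$ by $(\pi,\tau\circ\pi)$ in (5.3) costs $O(n^{7/4})$. This is absorbed in the error term because $d\ge n$. ∎

## 6. Discussion and open problems

Theorems 1 and 2 determine the order of the dimension at every fixed distortion greater than $1$, but not its exact dependence on the distortion. At distortion $2-\varepsilon$, we place $\dim_{2-\varepsilon}(\mathfrak S_n)/\binom n2$ between constant multiples of $\varepsilon^3$ and $\varepsilon$ for large $n$. The cube comes from balancing the two terms involving $\eta$ in Proposition 4. We do not know the correct power, or whether this ratio converges as $n\to\infty$.

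Our lower bounds below distortion $2$ use the Lipschitz condition on single swaps. They therefore say nothing new about well-separated subsets, such as the packing over which the estimator of Mao et al. (2018) maximizes the likelihood. It would be interesting to find the dimension of a maximal $\varphi$-separated subset of $\mathcal B(\pi,r)$ as a function of $\varphi$, $r$ and $\alpha$, and to learn at which separation the threshold at $2$ disappears.

## References

- A. Andoni, M. Charikar, O. Neiman and H. L. Nguyen. Near linear lower bound for dimension reduction in $\ell_1$. *FOCS*, 2011.
- J. Arias-de-Reyna and L. Rodríguez-Piazza. Finite metric spaces needing high dimension for Lipschitz embeddings in Banach spaces. *Israel J. Math.* 79, 1992.
- A. Barg and A. Mazumdar. Codes in permutations and error correction for rank modulation. *IEEE Trans. Inform. Theory* 56, 2010.
- R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
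- B. Brinkman and M. Charikar. On the impossibility of dimension reduction in $\ell_1$. *J. ACM* 52, 2005.
- M. Charikar and R. Krauthgamer. Embedding the Ulam metric into $\ell_1$. *Theory of Computing* 2, 2006.
- P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39, 1977.
- C. Dwork, R. Kumar, M. Naor and D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
- P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. *ICALP*, 2013.
- P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.* 192, 2020.
- F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.
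- C. Kravaris. $L_1$ and $L_2$ embeddings of the symmetric group. arXiv:2512.09226, 2025.
- C. Mao, J. Weed and P. Rigollet. Minimax rates and efficient algorithms for noisy sorting. *ALT*, 2018. Section numbers refer to arXiv:1710.10388.
- P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
- J. Matoušek. On the distortion required for embedding finite metric spaces into normed spaces. *Israel J. Math.* 93, 1996.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Naor. Metric dimension reduction: a snapshot of the Ribe program. *Proc. ICM*, 2018. arXiv:1809.02376.
- D. Wang, A. Mazumdar and G. W. Wornell. Compression in the space of permutations. *IEEE Trans. Inform. Theory* 61, 2015.
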